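# Minimax Regret for Stochastic Shortest Path with Linear MDP and Changing Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax regret of the stochastic shortest path (SSP) problem with a linear MDP when the cost function changes between episodes and is announced at the start of each. For a fixed cost, Chen et al. (2022) obtained a horizon-free bound, with no polynomial dependency on the hitting time $T_\star$ of the optimal policy. We show that this is impossible once the cost changes, and that the correct rate is
$$\widetilde\Theta\big(dB_\star T_\star^{1/4}\sqrt K\big),$$
where $d$ is the feature dimension, $B_\star$ bounds the optimal expected cost, and $K$ is the number of episodes. The lower bound needs only $d=\Omega(\ln T_\star)$ and holds for linear costs that are all known in advance. The upper bound holds for any obliviously chosen costs, linear or not, up to an additive term $B_\star\,\mathrm{poly}(d,T_\star,\ln K)$. It is attained by a computationally inefficient algorithm built on a new transition estimator, in which each sample has a different weight for each possible next state.

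## 1 Introduction

In the stochastic shortest path (SSP) problem, a learner moves through an unknown Markov Decision Process (MDP) until it reaches a goal, and tries to pay as little as possible on the way. Often the environment stays the same while the objective does not. A vehicle uses the same roads under different tolls, and a robot carries out a different order each time. Such a learner is told its current task and would like to reuse what it learned on earlier ones.

For large state spaces, the standard model of the dynamics is the linear MDP (Jin et al., 2020), introduced to SSP by Vial et al. (2022). With a fixed cost, Chen et al. (2022) gave an efficient algorithm with regret $\tilde O(\sqrt{d^3B_\star^2T_\star K})$ and an inefficient one with regret $\tilde O(d^{3.5}B_\star\sqrt K)$. The known lower bound is $\Omega(dB_\star\sqrt K)$ (Min et al., 2022). For a single task, therefore, long episodes are essentially free.

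Chen et al. (2022) close by asking about changing costs under linear function approximation. If each cost is hidden until its episode ends, a factor $\sqrt{T_\star}$ is needed even for known tabular transitions (Chen et al., 2021). We study costs that are announced before each episode, and compete with the optimal policy of each episode. The only unknown is then the transition function, and the question is how well experience transfers between tasks. We prove the following.

- In Section 3, we show that $N$ different linear costs force regret $\Omega(dB_\star\sqrt{NK})$ for all $N$ up to order $\sqrt{T_\star}$. This is the dependency on $N$ obtained by learning every task separately. In particular, the regret is $\Omega(dB_\star T_\star^{1/4}\sqrt K)$ in the worst case, so no algorithm is horizon-free.
- In Section 4, we show that the growth stops there. One algorithm has expected regret $\tilde O(dB_\star T_\star^{1/4}\sqrt K)$, plus a lower order term, even if every episode has a new nonlinear cost. The two bounds match in all of $d$, $B_\star$, $T_\star$ and $K$.

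**Techniques.** The horizon-free analysis of Chen et al. (2022) bounds the total variance of the current value function on past samples by about $B_\star$ times the cost of those samples. That cost is measured by the current cost function, so when tasks change it can be far larger than what the learner paid. Our lower bound turns this gap into an information-theoretic obstruction.

For the upper bound, we replace the usual single weight per sample by one weight per sample and next state. A sample receives a large weight at those next states where its own value function changes a lot. Trading this weight against the noise it adds produces the exponent $1/4$.

The remaining components adapt known ideas:

- independent layers of data (Auer, 2002), sampled at rates reminiscent of inverse gap weighting (Foster and Rakhlin, 2020);
- elimination with optimal designs (Lattimore and Szepesvári, 2020);
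- a reward-free warm-up (Wang et al., 2020; Sherman et al., 2024) and a reference value function (Zhang et al., 2020);
- variance- and uncertainty-aware weights (Zhou and Gu, 2022);
- the terminal cost argument of Cohen et al. (2021) and Chen et al. (2022).

**Related work.** Minimax rates for a fixed cost are known for tabular SSP (Cohen et al., 2021; Tarbouriech et al., 2021) and linear mixture SSP (Di et al., 2023). Chen et al. (2023) give a different obstruction to horizon-free regret, which comes from vanishing costs and an unknown hitting time. In our lower bound $T_\star$ is known. For finite horizons, horizon-free guarantees are known for reward-free exploration in linear mixture MDPs (Zhang et al., 2023) and for linear MDPs with a fixed reward (Zhang et al., 2024). The latter work identifies the sharing of samples between value functions as the main difficulty in linear MDPs.

Announced rewards have been studied in finite-horizon tabular MDPs (Wu et al., 2021) and linear MDPs (Amani et al., 2022), the latter with regret at least of order $\sqrt{d^3H^4K}$ in the upper bound for horizon $H$. Polikar and Cohen (2025) study contextual SSP, where the transitions also change. Their bounds are polynomial in the number of states.

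## 2 Preliminary

The environment has a finite but arbitrarily large state space $\mathcal S$, a finite action space $\mathcal A$, an initial state $s_{\rm init}$, a goal $g\notin\mathcal S$, and unknown transition distributions $P_{s,a}$ on $\mathcal S_+=\mathcal S\cup\{g\}$. Cost functions $c_1,\dots,c_K$ on $\mathcal S\times\mathcal A$ are fixed before the interaction, with $K\ge12$. In episode $k$ the learner is shown $c_k$, starts at $s_{\rm init}$, and acts until it reaches $g$.

**Learning objective.** A stationary policy is *proper* if it reaches $g$ almost surely from every state. Let $V_k^\star$ be the optimal value function for $c_k$ among proper policies. If $C_k$ is the learner's total cost in episode $k$, the regret is
$$R_K=\sum_{k=1}^K\big(C_k-V_k^\star(s_{\rm init})\big).$$
We set $R_K=\infty$ if some episode never ends.

**Linear SSP.** We assume linear structure in the transitions only.

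**Assumption 1.** For some $d\ge2$, there are known $\phi(s,a)\in\mathbb R^d$ and unknown $\mu(y)\in\mathbb R^d$ with $P_{s,a}(y)=\phi(s,a)^\top\mu(y)$. Moreover, $\|\phi(s,a)\|_2\le1$, and $\mu f:=\sum_yf(y)\mu(y)$ satisfies $\|\mu f\|_2\le\sqrt d\|f\|_\infty$ for all $f:\mathcal S_+\to\mathbb R$.

A cost is *linear* if it is a linear function of $\phi$. A *model* is any transition function satisfying Assumption 1 with the given features.

**Key parameters and notations.** The learner knows $K$ and numbers $B_\star,T_\star\ge1$ such that every $c_k$ takes values in $[0,B_\star]$ and has an optimal proper policy with expected cost at most $B_\star$ and expected hitting time at most $T_\star$ from every state. This includes the usual setting of costs in $[0,1]$.

We write $P_{s,a}f=\sum_yP_{s,a}(y)f(y)$, and $[x]_I$ for the projection of $x$ onto an interval $I$. Trajectories start at $s_{\rm init}$ unless stated otherwise, and stay at $g$ once they reach it. The sum $\sum_h$ runs over the steps $h\le H$ taken before reaching $g$, with summands evaluated at $(s_h,a_h)$; the horizon $H$ is set in Section 4. The notation $\tilde O$ hides powers of $\ln(dT_\star K)$.

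## 3 A Lower Bound for Changing Costs

We build $N$ tasks such that each depends on the probability of one particular next state. That state is rare under the task's own optimal action and common under the optimal actions of all other tasks. Samples from other tasks are therefore much noisier measurements of its probability.

**Construction.** Choose $x_1,\dots,x_N\in\{0,1\}^m$, with $m=\lceil16\ln N\rceil$, whose normalized Hamming distances satisfy $\rho(i,j)\ge1/4$ for $i\ne j$. Set
$$r=d-4m-3,\qquad q=\frac1{4\max\{N,B_\star\}},\qquad\Delta=\sqrt{\frac N{112K}}.$$
The unknown parameter is $\theta=(\theta_1,\dots,\theta_N)$ with $\theta_j\in\{\pm1\}^r$. Actions are pairs $(i,z)\in[N]\times\{\pm1\}^r$. There are three kinds of states.

- The *hub* is the initial state. Action $(i,z)$ leads to door $j\in[N]$ with probability
$$q\Big(\rho(i,j)+\frac{1+\Delta\langle z,\theta_j\rangle}N\Big),\tag{1}$$
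and otherwise stays at the hub.
- At *door* $j$, the sign $z_1$ chooses between returning to the hub and exiting. Exiting leads to trap $(t,x_j(t))$ for a uniformly random $t\in[m]$.
- A *trap* $(t,u)\in[m]\times\{0,1\}$ leads to $g$ with probability $1/B_\star$ and otherwise to itself.

In task $\tau\in[N]$, action $(i,z)$ at the hub costs $\frac{B_\star q}8(2\rho(i,\tau)+\frac1N)$, doors are free, and trap $(t,u)$ costs $\mathbb I\{u\ne x_\tau(t)\}$. The episodes cycle through the $N$ tasks.

The optimal policy for task $\tau$ plays $(\tau,\theta_\tau)$ and waits for door $\tau$. A hub step with $i\ne\tau$ carries about $N$ times less information on $\theta_\tau$ than a step with $i=\tau$. All other tasks together thus help only by a constant factor.

**Theorem 1.** Let $N\ge2$, $T_\star\ge10N\max\{N,B_\star\}$, $d\ge128\ln N+14$, and $K\ge d^2N$. For every algorithm there is an instance with $N$ distinct linear costs, taking values in $[0,1]$, on which
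$$\mathbb E[R_K]\ge\frac{dB_\star\sqrt{NK}}{2100}.$$
This holds even if the whole cost sequence is known in advance. In particular, if $T_\star\ge40B_\star^2$, $d\ge64\ln T_\star$ and $K\ge d^2\sqrt{T_\star}$, then $\mathbb E[R_K]=\Omega(dB_\star T_\star^{1/4}\sqrt K)$.

The proof is in Appendix A. If costs may be as large as $B_\star$, rescaling the instance with $B_\star=1$ gives the last bound for every $T_\star\ge40$.

## 4 A Minimax Optimal Algorithm

We rescale costs so that $B_\star=1$, and set
$$H=\lceil8T_\star\ln(2K)\rceil,\qquad\iota=\ln(dHK).$$
Section 4.1 presents the estimator. Section 4.2 reduces each episode to a linear bandit, and Section 4.3 combines the two.

### 4.1 Regression with Next-State-Dependent Weights

In round $k$ we are given a function $U_k:\mathcal S_+\to[0,1]$ and wish to estimate $P_{s,a}U_k$. Write $u_k(s,y)=U_k(y)-U_k(s)$. We are also given $\sigma_k^2$ with
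$$P_{s,a}\,u_k(s,\cdot)^2\le\sigma_k^2(s,a)\le1.\tag{2}$$
In our application, $\sigma_k^2$ is of order $1/H$ on average.

If $u_k(s,y)^2$ is large, then (2) says that $y$ is unlikely to follow $(s,a)$. A sample from $(s,a)$ is then a low-noise measurement of $\mu(y)$. Algorithm 1 raises its weight for such $y$ only.

> **Algorithm 1: Next-State-Weighted Regression**
>
> **Initialize:** $\Lambda_1=d^{-2}I$, and $\hat\mu_1(y)=0$ for all $y$.
>
> In round $k$, predict $\hat m_k(s,a)=U_k(s)+\sum_yu_k(s,y)\,\phi(s,a)^\top\hat\mu_k(y)$, and define
> $$\alpha_k(s,a)=\frac1{1+H\sigma_k^2(s,a)+2H^{3/2}\|\phi(s,a)\|^2_{\Lambda_k^{-1}}},\qquad\omega_k(s,y)=1+\sqrt H\,u_k(s,y)^2.$$
> If a trajectory of at most $H$ steps is received, toss a fair coin to perform one of two updates. Everything else is left unchanged.
>
> *Matrix update:* $\Lambda_{k+1}=\Lambda_k+\sum_h\alpha_k\phi\phi^\top$.
>
> *Model update:* for every $y$,
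> $$\hat\mu_{k+1}(y)=\hat\mu_k(y)+\Lambda_k^{-1}\sum_h\alpha_k\,\omega_k(s_h,y)\,\phi\,\big(\mathbb I\{s_{h+1}=y\}-\phi^\top\hat\mu_k(y)\big).$$

Let $e_k(s,a)=\hat m_k(s,a)-P_{s,a}U_k$. For a distribution $\lambda$ over policies, $\mathbb E_\lambda$ denotes expectation over a fresh trajectory of a policy drawn from $\lambda$.

**Lemma 1.** Fix in advance at most $K$ triples $(U_k,\sigma_k^2,\lambda_k)$ satisfying (2). Suppose that in each round, independently with probability $p$, Algorithm 1 receives an independent trajectory of a policy drawn from $\lambda_k$. Then
$$\mathbb E\sum_k\mathbb E_{\lambda_k}\sum_h\alpha_k\|\phi\|^2_{\Lambda_k^{-1}}\le\frac{8d\iota}p,\qquad\mathbb E\sum_k\mathbb E_{\lambda_k}\sum_h\alpha_ke_k^2\le\frac{36d\iota}{p\sqrt H}.$$

*Proof.* In a matrix update, $t_k=\sum_h\alpha_k\|\phi\|^2_{\Lambda_k^{-1}}$ is at most $1$, so the determinant grows by a factor of at least $1+t_k\ge e^{t_k/2}$. Its total growth is at most $(1+d^2HK)^d\le e^{2d\iota}$. Hence these $t_k$ sum to at most $4d\iota$. A matrix update has probability $p/2$, which gives the first claim.

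*Error recursion.* In a model update, define
$$A_k(y)=\sum_h\alpha_k\omega_k(s_h,y)\phi\phi^\top,\qquad z_{k,h}(y)=\alpha_k(s_h,a_h)\,\omega_k(s_h,y)\,\Lambda_k^{-1}\phi(s_h,a_h),$$
$$\xi_k(y)=\sum_hz_{k,h}(y)\big(\mathbb I\{s_{h+1}=y\}-P_{s_h,a_h}(y)\big).$$
In other rounds set $A_k=0$ and $\xi_k=0$. Let $\Phi_{k,j}(y)$ be the product of the matrices $I-\Lambda_i^{-1}A_i(y)$ over $j<i<k$, with later rounds on the left. Unrolling the updates gives
$$\hat\mu_k(y)-\mu(y)=-\Phi_{k,0}(y)\mu(y)+\sum_{j<k}\Phi_{k,j}(y)\xi_j(y).\tag{3}$$
Also, $e_k(s,a)=\sum_yu_k(s,y)\phi(s,a)^\top(\hat\mu_k(y)-\mu(y))$.

*An energy inequality.* We adapt the potential argument for least mean squares (Cesa-Bianchi et al., 1996) to each $y$ separately. Since $\omega_k\le2\sqrt H$, we have $\mathrm{tr}(\Lambda_k^{-1}A_k(y))\le1$, and so $A_k(y)\preceq\Lambda_k$. Thus $z'=(I-\Lambda_k^{-1}A_k(y))z$ satisfies
$$\|z'\|^2_{\Lambda_k}\le\|z\|^2_{\Lambda_k}-z^\top A_k(y)z.\tag{4}$$
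Define $D_k(y,z)=\mathbb E_{\lambda_k}\sum_h\alpha_k\,u_k(s_h,y)^2(\phi^\top z)^2$, and let $y,z$ be determined before round $k$. A matrix update increases the squared norm of $z$ by $\sum_h\alpha_k(\phi^\top z)^2$. The two updates are equally likely, so in expectation this is cancelled by the term $1$ in $\omega_k$. Therefore
$$\mathbb E\big[\|z'\|^2_{\Lambda_{k+1}}\mid\text{past}\big]\le\|z\|^2_{\Lambda_k}-\tfrac p2\sqrt H\,D_k(y,z).$$
Telescoping, for any $y,z$ determined by the first $j$ rounds,
$$\mathbb E\Big[\sum_{k>j}D_k\big(y,\Phi_{k,j}(y)z\big)\Bigm|\text{first }j\text{ rounds}\Big]\le\frac{2\|z\|^2_{\Lambda_{j+1}}}{p\sqrt H}.\tag{5}$$

*The initial term.* Assumption 1, applied to the sign of each coordinate of $\mu$, gives $\sum_y\|\mu(y)\|_2\le d^{3/2}$. Hence $\sum_y\|\mu(y)\|_{\Lambda_1}\le\sqrt d$. By Minkowski's inequality over $y$ and (5) with $j=0$, the first term of (3) has total weighted squared error at most $2d/(p\sqrt H)$.

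*The noise terms.* Fix $k$ and a step $(s,a)$ of the fresh trajectory. A model update in round $j<k$ contributes
$$X_j=\sum_yu_k(s,y)\,\phi(s,a)^\top\Phi_{k,j}(y)\xi_j(y)$$
to $e_k(s,a)$. Condition on the update types of all rounds and on every trajectory except that of round $j$. This fixes all the matrices $\Lambda_i$, since they use only matrix updates. It therefore fixes $\alpha_k$, $\Phi_{k,j}$, and all $X_{j'}$ with $j'>j$.

Under this conditioning, $X_j$ is the martingale sum $\sum_h(f_h(s_{h+1})-P_{s_h,a_h}f_h)$ along trajectory $j$, where
$$f_h(y)=u_k(s,y)\,\phi(s,a)^\top\Phi_{k,j}(y)z_{j,h}(y).$$
So the terms $\sqrt{\alpha_k}X_j$ are orthogonal, and the conditional second moment of $X_j$ is at most the conditional mean of $\sum_hf_h(s_{h+1})^2$.

Let $y_{j,h}$ be the state reached at step $h$ of round $j$. Summing over the fresh trajectory and over $k$, and then using (5), the total weighted squared error of the noise is at most
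$$\mathbb E\sum_{j,h}\sum_{k>j}D_k\big(y_{j,h},\Phi_{k,j}(y_{j,h})z_{j,h}(y_{j,h})\big)\le\frac2{p\sqrt H}\,\mathbb E\sum_{j,h}\|z_{j,h}(y_{j,h})\|^2_{\Lambda_j},$$
where $j$ ranges over model updates. By (2) and $|u_j|\le1$,
$$P_{s,a}\,\omega_j(s,\cdot)^2\le2+2H\sigma_j^2(s,a)\le2/\alpha_j(s,a).$$
Each summand on the right thus has conditional mean at most $2\alpha_j\|\phi\|^2_{\Lambda_j^{-1}}$. By the first claim, the right side is at most $16d\iota/(p\sqrt H)$. Combining the two parts with $(a+b)^2\le2a^2+2b^2$ finishes the proof. ∎

With $\omega=1+Nu^2$, this calculation gives a factor $(1+N^2\sigma^2)/N$. For $\sigma^2\approx1/H$ the best choice is $N=\sqrt H$, which is, up to logarithms, the number of tasks in the lower bound.

### 4.2 Reduction to a Linear Bandit

Let $Z$ be the smallest power of two that is at least $(dH)^C$, for a sufficiently large absolute constant $C$. Set
$$p_0=Z^{-4},\qquad K_0=Z^{20},$$
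and assume for now that $K\ge Z^{34}$.

A procedure called Scout controls the first $3H$ steps of episodes $1,\dots,K_0$. Each later episode is assigned to it independently with probability $p_0$, and it then controls the first $H$ steps. It uses only its own trajectories and the announced costs.

At the start of every episode $k>K_0$, Scout outputs:

- a model $\tilde P$ with parameter $\tilde\mu$;
- a function $U:\mathcal S_+\to[0,1]$ with $U(g)=0$;
- functions $\sigma^2\in[0,1]$ and $b\in[0,2]$ on $\mathcal S\times\mathcal A$;
- a finite set of policies $\Pi^1$ and a number $\eta_k\ge0$.

We suppress the index $k$ on most of these. Write $\mathbb E^\pi$ and $\tilde{\mathbb E}^\pi$ for expectations under $P$ and $\tilde P$, and define
$$J(\pi)=\mathbb E^\pi\Big[\sum_hc_k+U(s_{H+1})\Big],\qquad x^\pi=\tilde{\mathbb E}^\pi\sum_h\phi,\qquad v=(\mu-\tilde\mu)U.$$
Let $\tilde J$ be the analogue of $J$ under $\tilde P$. The learner knows $\tilde J(\pi)$ and $x^\pi$, but not $v$. For a prediction $\hat m$ of Algorithm 1 on input $U$, define the clipped prediction and its error by
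$$\bar m=[\hat m]_{[\tilde PU-b,\ \tilde PU+b]},\qquad\bar e=\bar m-PU.$$

**Lemma 2.** There are decreasing events $\mathcal G_k$, determined by Scout's data before episode $k$, with $\Pr(\mathcal G_k)\ge1-4/K$ and $\mathbb E\sum_{k>K_0}\mathbb I_{\mathcal G_k}\eta_k\le\sqrt K$. On $\mathcal G_k$ the following hold for all $\pi\in\Pi^1$.

- (a) $V_k^\star\le U$ and $|(P-\tilde P)U|\le b$, and the pair $(U,\sigma^2)$ satisfies (2).
- (b) $\mathbb E^\pi\sum_h\sigma^2\le4$ and $\Pr^\pi(s_{H+1}\ne g)\le Z^{-9}$.
- (c) $\min_{\Pi^1}J\le V_k^\star(s_{\rm init})+2/K$ and $J(\pi)\le\min_{\Pi^1}J+4\eta_k/p_0$. If Scout is assigned the episode, it plays a member of $\Pi^1$.
- (d) $|J(\pi)-\tilde J(\pi)-\langle x^\pi,v\rangle|\le\eta_k$.
- (e) $|\tilde{\mathbb E}^\pi\sum_h\bar e-\mathbb E^\pi\sum_h\bar e|\le\eta_k$, for every state that Algorithm 1 can reach in $K$ rounds.

Episodes that are still running after their first $H$ (or $3H$) steps are completed by a second procedure, Fallback, which keeps separate data.

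**Lemma 3.** Suppose Fallback is called in a random number $M\le K$ of episodes, from arbitrary states. Every call reaches $g$ almost surely. The expected sum over calls of the cost incurred minus $V_k^\star$ of the starting state is at most $Z(\sqrt{\mathbb E M}+1)$. This holds for every $K\ge12$.

Both procedures are specified and analyzed in Appendix B.

### 4.3 Elimination with Independent Levels

Lemma 1 requires that an estimator's own errors do not affect the policies that feed it. We therefore use $L=\log_2(1/p_0)$ copies of Algorithm 1. The policies that feed copy $l$ are chosen using only Scout and the copies below $l$. For $l\in[L]$, set
$$p_l=2^{l-1}p_0,\qquad\Xi=dH^{1/4}\sqrt{K\iota},\qquad\epsilon_l=\frac{\Xi}{p_lK}.$$
Note that $\sum_{l=0}^Lp_l=1$.

> **Algorithm 2: Layered Elimination for Changing Costs**
>
> If $K<Z^{34}$, run Fallback in every episode. Otherwise, give the first $K_0$ episodes to Scout, and in each later episode do the following.
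>
> 1. Obtain Scout's outputs for $c_k$. Draw a label $l_k\in\{0,\dots,L\}$ with $\Pr(l_k=l)=p_l$. If $l_k=0$, assign the episode to Scout and skip steps 2 and 3.
> 2. For $l=1,\dots,l_k$, let $\lambda^l$ be an optimal design (Lemma 8) on $\{x^\pi:\pi\in\Pi^l\}$, with second moment matrix $W$. If $l<l_k$, use the clipped prediction $\bar m$ of copy $l$ to compute
> $$\hat v=W^+\,\mathbb E_{\pi\sim\lambda^l}\Big[x^\pi\,\tilde{\mathbb E}^\pi\sum_h(\bar m-\tilde PU)\Big],\qquad\hat J(\pi)=\tilde J(\pi)+\langle x^\pi,\hat v\rangle,$$
> and set $\Pi^{l+1}=\{\pi\in\Pi^l:\hat J(\pi)\le\min_{\Pi^l}\hat J+\epsilon_l\}$.
> 3. Run a policy drawn from $\lambda^{l_k}$ for $H$ steps. Give the trajectory, with $(U,\sigma^2)$, to copy $l_k$ only.
>
> Complete every unfinished episode with Fallback.

**Theorem 2.** Under Assumption 1, for every cost sequence fixed in advance, Algorithm 2 ensures
$$\mathbb E[R_K]=\tilde O\big(dB_\star T_\star^{1/4}\sqrt K\big)+B_\star(dT_\star\ln K)^{O(1)}.$$

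*Proof.* If $K<Z^{34}$, Lemma 3 gives regret at most $2Z^{18}$. Assume $K\ge Z^{34}$.

*Reduction to $J$.* In each episode, add and subtract $V_k^\star$ of the state where Fallback takes over. By Lemma 2(b), the expected number of calls is at most $K_0+Z^{-9}K+4$. By Lemma 3, they contribute $O(\sqrt K+Z)$.

The initial steps of the first $K_0$ episodes, and of episodes where $\mathcal G_k$ fails, contribute $O(HK_0)$ in expectation. In any other episode, $V_k^\star\le U$ shows that the initial steps contribute at most $J(\pi_k)-V_k^\star(s_{\rm init})$, where $\pi_k$ is the policy played. By Lemma 2(c), it remains to bound
$$\mathbb E\sum_{k>K_0}\mathbb I_{\mathcal G_k}\big(J(\pi_k)-\min_{\Pi^1}J\big).$$
Labels $0$ and $1$ have total probability $2p_0$, so by Lemma 2(c) they contribute at most $8\sqrt K$.

*Elimination.* Let $\delta_{k,l}=\max_{\Pi^l}|\hat J-J|$ and $\bar\delta_{k,l}=\delta_{k,l}\mathbb I\{2\delta_{k,l}>\epsilon_l\}$. The minimizer of $\hat J$ always survives. If $2\delta_{k,l}\le\epsilon_l$, so does the minimizer of $J$. Hence
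$$\min_{\Pi^{l+1}}J\le\min_{\Pi^l}J+2\bar\delta_{k,l},\qquad\max_{\Pi^{l+1}}J\le\min_{\Pi^l}J+2\epsilon_l+2\bar\delta_{k,l}.$$
For $l_k\ge2$, this gives
$$J(\pi_k)-\min_{\Pi^1}J\le2\epsilon_{l_k-1}+2\sum_{l<l_k}\bar\delta_{k,l}.\tag{6}$$
The first term has total expectation at most $\sum_{l\ge2}2Kp_l\epsilon_{l-1}\le4L\Xi$.

*The error at one level.* Fix $l$, and let $\alpha,\Lambda,e,\bar e$ refer to copy $l$ in episode $k$. On $\mathcal G_k$ we have $|\bar e|\le\min\{|e|,4\}$.

At steps with $2H^{3/2}\|\phi\|^2_{\Lambda^{-1}}\le1$ we have $1/\alpha\le2+H\sigma^2$, and by Lemma 2(b) these values sum to at most $6H$ in expectation. At the other steps, $4\le Z\alpha\|\phi\|^2_{\Lambda^{-1}}$. Cauchy–Schwarz and Lemma 2(e) show that $\zeta(\pi)=\tilde{\mathbb E}^\pi\sum_h\bar e$ satisfies
$$|\zeta(\pi)|\le\eta_k+\Big(6H\,\mathbb E^\pi\sum_h\alpha e^2\Big)^{1/2}+Z\,\mathbb E^\pi\sum_h\alpha\|\phi\|^2_{\Lambda^{-1}}.$$
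For $x\in\{x^\pi:\pi\in\Pi^l\}$, the definition of $\hat v$ gives
$$\langle x,\hat v-v\rangle=\mathbb E_{\pi\sim\lambda^l}\big[x^\top W^+x^\pi\,\zeta(\pi)\big].$$
The coefficient $x^\top W^+x^\pi$ has absolute value at most $d$ and second moment at most $d$. Together with Lemma 2(d), this yields $\delta_{k,l}\le F_k+F'_k$, where
$$F_k^2=6dH\,\mathbb E_{\lambda^l}\sum_h\alpha e^2,\qquad F'_k=2\sqrt d\,\eta_k+dZ\,\mathbb E_{\lambda^l}\sum_h\alpha\|\phi\|^2_{\Lambda^{-1}}.$$
Considering the cases $F_k\le F'_k$ and $F_k>F'_k$ separately gives
$$\bar\delta_{k,l}\le2F'_k+8F_k^2/\epsilon_l.$$

*Applying Lemma 1.* Condition on the warm-up, on which episodes receive each label below $l$, and on the initial trajectories and coins of those episodes. None of this is affected by episodes with labels at least $l$ or by Fallback, because the costs are fixed in advance and every episode starts at $s_{\rm init}$.

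The conditioning fixes $\mathcal G_k$, $U$, $\sigma^2$ and $\lambda^l$ in every remaining episode. Each of these episodes receives label $l$ independently with a common probability $p\ge p_l$. Those where $\mathcal G_k$ holds form an initial segment, and Lemma 1 applies to that segment. Summing over it,
$$\mathbb E\sum_kF_k^2\le\frac{216d^2\sqrt H\iota}{p_l}=216\,\Xi\,\epsilon_l,\qquad\mathbb E\sum_kF'_k\le2\sqrt{dK}+8d^2Z^5\iota.$$
Each level therefore contributes $O(\Xi)+(dH)^{O(1)}$ to (6). Since $L=O(\iota)$, the theorem follows. ∎

**Corollary 3.** There is an absolute constant $C'$ such that, for $T_\star\ge40$, $d\ge64\ln T_\star$ and $K\ge(dT_\star)^{C'}$, the minimax expected regret is $\widetilde\Theta(dB_\star T_\star^{1/4}\sqrt K)$. If $T_\star\ge40B_\star^2$, the same rate holds when costs are required to be linear with values in $[0,1]$.

## 5 Conclusion

Horizon-free learning in linear SSP depends on the cost being fixed. With announced, changing costs, the worst-case regret grows with the square root of the number of tasks until there are about $\sqrt{T_\star}$ of them, and further tasks do not increase the leading term.

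Our algorithm is inefficient, its guarantee is in expectation against an oblivious adversary, and its lower order term is a large polynomial. Removing these restrictions is open. So is the exact rate when $d=o(\ln T_\star)$, or when costs lie in $[0,1]$ and $T_\star\ll B_\star^2$.

## A Omitted Details for Section 3

*Proof of Theorem 1.* We check the instance, compute its optimal values, and then apply Assouad's method.

*Validity.* For uniformly random codewords, Hoeffding's inequality gives $\Pr(\rho(i,j)<1/4)\le e^{-m/8}\le N^{-2}$. By a union bound, suitable codewords exist. The assumptions give $r\ge d/2$ and $\Delta r\le1/2$. The probabilities (1) are therefore positive and sum to less than $1/2$. All costs lie in $[0,1]$.

Consider the following $r+4m+3=d$ functions of the state-action pair, none of which depends on $\theta$:

- the indicator of the hub, multiplied by $1$, by a coordinate of $x_i$, or by a coordinate of $z$;
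- the indicator of returning from a door;
- the indicator of exiting a door, multiplied by $1$ or by a coordinate of that door's codeword;
- the indicator of each trap.

Since $\rho(i,j)$ is affine in $x_i$, their span contains every cost and every function $(s,a)\mapsto P_{s,a}(y)$. Collect them in a vector $\phi_0$, take $\lambda$ and $W$ from Lemma 8, and put $\phi=(W^+)^{1/2}\phi_0/\sqrt d$. Then $\|\phi\|_2\le1$. Every $F$ in the span equals $\phi^\top w$ for a unique $w$ in the range of $W$, and $\|w\|_2^2=d\,\mathbb E_\lambda F^2\le d\|F\|_\infty^2$. Taking $F=Pf$ verifies Assumption 1.

*Optimal values.* Fix a task $\tau$ and let
$$v=\frac{B_\star}{8(1+\Delta r)}\in\Big[\frac{B_\star}{12},\frac{B_\star}8\Big].$$
Trap $(t,u)$ has value $B_\star\mathbb I\{u\ne x_\tau(t)\}$, so exiting at door $j$ costs $B_\star\rho(j,\tau)$. Assign value $0$ to door $\tau$, and value $v$ to the hub and the other doors.

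For this function $V$, define $\mathrm{gap}(s,a)=c(s,a)+P_{s,a}V-V(s)$. Exiting at a door $j\ne\tau$ has gap at least $B_\star/4-v\ge v$. At the hub, with $\mathrm{Ham}$ denoting unnormalized Hamming distance,
$$\mathrm{gap}(i,z)=q\rho(i,\tau)\Big(\frac{B_\star}4-v\Big)+\frac{2qv\Delta}N\,\mathrm{Ham}(z,\theta_\tau).\tag{7}$$
All gaps are nonnegative. They vanish along the proper policy that plays $(\tau,\theta_\tau)$ and exits only at door $\tau$. This policy is thus optimal, and its value $V$ is at most $B_\star$. Its expected hitting time is at most $2N/q+B_\star+1\le T_\star$.

*From regret to estimation.* We may assume $\mathbb E_\theta R_K\le B_\star K/8$ for every $\theta$, since otherwise the theorem follows from $K\ge d^2N$. The expected total cost is then at most $B_\star K/4$. Each hub step costs at least $B_\star q/(8N)$, so the expected number of hub steps is at most $2KN/q$. In particular, the expected total number of steps is finite, and $\mathbb E_\theta R_K$ equals the expected sum of gaps.

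In an episode with task $\tau$, let $\hat z$ be the sign vector played on the first transition into door $\tau$. If there is no such transition, let $\hat z$ be the all-ones vector. By (1), (7) and $2\Delta r\le1$,
$$\mathrm{gap}(i,z)\ge2v\Delta\,\mathrm{Ham}(z,\theta_\tau)\,q\Big(\rho(i,\tau)+\frac1N\Big)\ge v\Delta\,\mathrm{Ham}(z,\theta_\tau)\Pr(\text{door }\tau\mid i,z).$$
An episode that never enters door $\tau$ exits elsewhere, with a gap of at least $v\ge v\Delta r$. The episode's expected regret is therefore at least $v\Delta\,\mathbb E_\theta\mathrm{Ham}(\hat z,\theta_\tau)$.

Let $\hat\theta_\tau$ be $\hat z$ from a uniformly random episode with task $\tau$. Then
$$\mathbb E_\theta R_K\ge v\Delta\lfloor K/N\rfloor\sum_\tau\mathbb E_\theta\mathrm{Ham}(\hat\theta_\tau,\theta_\tau).\tag{8}$$

*Information.* Let $\theta^{j,t}$ be $\theta$ with coordinate $t$ of $\theta_j$ flipped. This changes only the probabilities of moving from the hub to door $j$ and to the hub, each by $2q\Delta/N$. Bounding KL divergence by $\chi^2$ divergence, a hub step with action $(i,z)$ contributes at most
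$$\Big(\frac{2q\Delta}N\Big)^2\Big(\frac1{q(\rho(i,j)+1/(2N))}+2\Big).$$
For every $i$, the sum of this quantity over $j$ is at most $28q\Delta^2/N$. By the chain rule, the laws of the whole interaction satisfy, for all $\theta$ and $t$,
$$\frac1N\sum_j\mathrm{KL}(\mathbb P_\theta\,\|\,\mathbb P_{\theta^{j,t}})\le\frac1N\cdot\frac{28q\Delta^2}N\cdot\frac{2KN}q=\frac12.$$
By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/2$.

The probabilities of misestimating coordinate $(j,t)$ under $\theta$ and under $\theta^{j,t}$ sum to at least one minus their total variation distance. Hence the sum in (8), averaged over uniform $\theta$, is at least $Nr/4$. For some $\theta$,
$$\mathbb E_\theta R_K\ge\frac{v\Delta Kr}8\ge\frac{dB_\star\sqrt{NK}}{2100}.$$
The last statement of the theorem follows by taking $N=\lfloor\sqrt{T_\star/10}\rfloor$. ∎

## B Omitted Details for Section 4

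**Notations.** We write $x\lesssim y$ if $x\le(dH)^{C_0}y$ for an absolute constant $C_0$ that does not depend on the exponent defining $Z$. This notation is used finitely many times, and $Z$ is chosen larger than all the hidden factors. Since $H\ge\ln K$, we have $\iota\lesssim1$. If a procedure has to choose from an empty set, it acts and outputs arbitrarily.

Let $V'_j$ and $V''_j$ be the $j$-step values of a policy $\pi$ in models $P'$ and $P''$, for the same per-step signal and terminal function. Telescoping gives the simulation identity
$$V''_j-V'_j=\mathbb E^{P'',\pi}\sum_{h\le j}(P''-P')_{s_h,a_h}V'_{j-h}.\tag{9}$$

### B.1 Policies and Function Classes

Fix $k$. A model $P'$ is *admissible* if $c_k$ has an optimal proper policy in $P'$ with value $V^\star_{P'}\le1$ and expected hitting time at most $T_\star$. A policy is *good* for $P'$ if, from every state in $P'$, its value is at most $V^\star_{P'}+1/K$ and its expected hitting time is at most $2T_\star$. By Lemma 7, such a policy fails to reach $g$ within $H$ steps in $P'$ with probability at most $1/K$.

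Let $\Pi_k$ consist of the policies
$$\pi_w(s)=\arg\min_a\{c_k(s,a)+\phi(s,a)^\top w\},$$
with ties broken in a fixed order, where $w$ ranges over a $\frac1{4KT_\star}$-net of the ball of radius $2\sqrt d$. Then $\ln|\Pi_k|=O(d\iota)$.

**Lemma 4.** Every admissible $P'$ has a good policy in $\Pi_k$. Moreover, $V^\star_{P'}(s)\le c_k(s,a)+P'_{s,a}V^\star_{P'}$ for all $(s,a)$.

*Proof.* Let $V$ be the optimal value for the cost $c_k+\varsigma$ with $\varsigma>0$. It satisfies the Bellman equation (Bertsekas and Tsitsiklis, 1991), and $V^\star_{P'}\le V\le V^\star_{P'}+\varsigma T_\star$. Letting $\varsigma\to0$ proves the second claim.

Now take $\varsigma=1/(KT_\star)$ and a net point $w$ within $\varsigma/4$ of $\mu'V$, where $\mu'$ is the parameter of $P'$. Along $\pi_w$ we have $c_k+\varsigma/2+P'V\le V$. Iterating shows that $\pi_w$ is proper, with value and hitting time satisfying
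$$V^{\pi_w}+\tfrac\varsigma2T^{\pi_w}\le V^\star_{P'}+\varsigma T_\star.$$
Since $V^{\pi_w}\ge V^\star_{P'}$, the policy is good. ∎

We next list the functions for which concentration is needed. A *bonus* is a function $\min\{2,\|A\phi\|_2,\|A'\phi\|_2\}$, with matrices of norm at most $(dHK)^{O(1)}$. For a bonus $b$, let
$$G_j^{P'}(s)=\max_\pi\mathbb E^{P',\pi}\Big[\sum_{h\le j}b\Bigm|s_1=s\Big],$$
where the maximum is over all policies, including non-stationary ones.

A *baseline* is a function $U$ that equals $\min\{1,V^\star_{P'}+G_H^{P'}+1/K\}$ on $\mathcal S$ and $0$ at $g$, for some admissible $P'$ and some bonus. An *error signal* is a function
$$\big[U(s)+\phi^\top w_1-U(s)\phi^\top w_2\big]_{[\phi^\top w_3-b,\ \phi^\top w_3+b]}-\phi^\top w_4,$$
where $U$ is a baseline, $b$ is a bonus, and $\|w_i\|_2\le(dHK)^{O(d)}$.

The *listed functions* on $\mathcal S_+$ are:

1. $\mathbb I_{\mathcal S}$, $2\mathbb I_{\mathcal S}$, all baselines $U$, and $(U-u)^2$ for $u\in[0,1]$;
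2. $V^\star_{P'}$ for admissible $P'$, and $G_j^{P'}$ for all models, all bonuses and $j\le3H$;
3. $s\mapsto r(s,\pi(s))+\phi(s,\pi(s))^\top w$, set to $0$ at $g$, where $\pi\in\Pi_k$, $\|w\|_2\le6H\sqrt d$, and $r$ is $0$, $c_k$, a bonus, or an error signal.

By linearity of the models, every value function used below is listed. Let $\mathcal F_k$ consist of all $[-1,1]$-valued functions $t(f-f')$, with $t\in[0,1]$ and $f,f'$ listed. This class does not depend on the data.

The functions in item 2 have the form $\min_a(c_k+\phi^\top w)$ or $\max_a(b+\phi^\top w)$. So each member of $\mathcal F_k$ is described by at most two policies in $\Pi_k$ and $O(d^2)$ real parameters, whose magnitudes and Lipschitz constants are $(dHK)^{O(d)}$. Its $\varepsilon$-covering number in the supremum norm is therefore $(dHK/\varepsilon)^{O(d^3)}$.

### B.2 Coarse Confidence Sets

A *log* is a list of trajectory segments, each with at most $3H$ steps. Its steps have features $\phi_i$ and next states $y_i$, for $i\le n$. It carries a matrix $\Sigma$, initially $I$. When a segment is appended, we set
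$$\psi_i=\frac{\phi_i}{3H\|\phi_i\|_{\Sigma^{-1}}}$$
for each of its steps, and then add $\sum_i\psi_i\phi_i^\top$ over these steps to $\Sigma$. This is an online form of $\ell_1$ Lewis weighting (Cohen and Peng, 2015).

Let $\chi(s,a)=\|\phi(s,a)\|_{\Sigma^{-1}}$. For a large absolute constant $C_1$, define
$$\kappa_n=C_1d^3\ln(dHK(n+1)),\qquad\mathrm{rad}(f)=\Big(\kappa_n\Big(\kappa_n+\sum_{i\le n}f(y_i)^2\Big)\Big)^{1/2}.$$
A model $P'$ is *consistent* with the log, for $\mathcal F_k$, if
$$\Big\|\sum_{i\le n}\psi_i\big(f(y_i)-P'_{s_i,a_i}f\big)\Big\|_{\Sigma^{-1}}\le\mathrm{rad}(f)\quad\text{for all }f\in\mathcal F_k.$$
The *bonus of the log* is $\min\{2,4\sqrt{\kappa_n(\kappa_n+n)}\,\chi\}$.

**Lemma 5.**

- (i) The sum of $\chi$ over all logged steps, each evaluated before its segment is appended, is at most $12dH\ln(n+1)$.
- (ii) For each $n$ and $k$, the probability that the log at some time has $n$ steps and $P$ is not consistent with it is at most $(HK(n+1))^{-3}$.
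- (iii) If $P'$ and $P''$ are consistent and $f\in\mathcal F_k$, then $|(P'-P'')f|\le4\,\mathrm{rad}(f)\chi$. In particular, $|(P'-P'')f|$ is at most the bonus of the log.

*Proof.* Since $\Sigma$ increases, $\|\psi_i\|_{\Sigma^{-1}}\le1$. For every $\nu$,
$$\|\nu\|_\Sigma^2=\|\nu\|_2^2+\sum_i(\psi_i^\top\nu)(\phi_i^\top\nu)\le(n+1)\|\nu\|_\Sigma\|\nu\|_2.$$
Hence $\Sigma\preceq(n+1)^2I$ and $\|\psi_i\|_2\le n+1$. A segment multiplies $\det\Sigma$ by at least $1+t\ge e^{t/2}$, where $t=\frac1{3H}\sum\chi\le1$. This proves (i).

For (ii), the norm in the definition of consistency is the supremum of
$$\sum_i(\nu^\top\psi_i)\big(f(y_i)-P_{s_i,a_i}f\big)$$
over $\|\nu\|_\Sigma\le1$. Such $\nu$ satisfy $\|\nu\|_2\le1$ and $|\nu^\top\psi_i|\le1$, so we may clip $\nu^\top\psi_i$ to $[-1,1]$.

For fixed $\nu$ and $f$, the clipped terms are martingale differences bounded by $2$, with conditional variances at most $P_{s_i,a_i}f^2$. Apply Lemma 6(i), and use Lemma 6(ii) to replace $\sum_iP_{s_i,a_i}f^2$ by $\sum_if(y_i)^2$. Take a union bound over $(n+1)^{-2}$-nets of the unit ball and of $\mathcal F_k$. Rounding changes each sum by $O(1)$, so (ii) holds for large $C_1$.

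For (iii), let $\nu=(\mu'-\mu'')f$. Subtracting the two constraints gives $\|(\Sigma-I)\nu\|_{\Sigma^{-1}}\le2\,\mathrm{rad}(f)$. Thus $\|\nu\|_\Sigma\le2\,\mathrm{rad}(f)+2\sqrt d\le4\,\mathrm{rad}(f)$, and Cauchy–Schwarz finishes the proof. ∎

We apply (iii) to a listed function $f$, or a difference of two, after dividing it by $\max\{1,\|f\|_\infty\}$.

### B.3 Scout and the Proof of Lemma 2

**Warm-up.** Scout keeps one log. In episode $k\le K_0$ it picks a consistent model $P'$. Using the current bonus of the log, it plays for $3H$ steps the policy attaining $\gamma_k=G_{3H}^{P'}(s_{\rm init})$, and logs the result.

Afterwards it selects the episode with the smallest $\gamma_k$. We call the log at the start of that episode the *snapshot*. From now on $b$ is the bonus of the snapshot, and $G$ refers to this $b$.

**Later episodes.** Let $\mathcal P_k$ be the set of admissible models that are consistent, for $\mathcal F_k$, with both the snapshot and the current log. Let $\mathcal C$ be the set of policies in $\Pi_k$ that are good for some member of $\mathcal P_k$.

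Scout picks any $\tilde P\in\mathcal P_k$ and lets $U$ be the baseline of $\tilde P$ and $b$. With $\beta=Z^{-6}\sqrt K$ and $\chi$ taken from the current log, it sets
$$\sigma^2(s,a)=\min\{1,\ \tilde P_{s,a}(U-U(s))^2+b(s,a)\},\qquad b_k=\min\{b,\beta\chi\},\qquad\eta(\pi)=Z\,\tilde{\mathbb E}^\pi\sum_hb_k,$$
$$\Pi^1=\Big\{\pi\in\mathcal C:\ \tilde J(\pi)-\frac{\eta(\pi)}{p_0}\le\min_{\pi'\in\mathcal C}\Big(\tilde J(\pi')+\frac{\eta(\pi')}{p_0}\Big)\Big\},\qquad\eta_k=\max_{\pi\in\Pi^1}\eta(\pi).$$
If it is assigned the episode, it plays the maximizer for $H$ steps and logs the result.

*Proof of Lemma 2.* We proceed in five steps.

**Step 1: the events.** Suppose $P'$ and $P''$ are consistent with a log whose bonus is $b$. If $\pi$ attains $G_j^{P'}$ with $j\le3H$, then (9) and $G_j^{P'}\le6H$ give
$$G_j^{P'}\le7H\,\mathbb E^{P'',\pi}\sum_{h\le j}b\le7H\,G_j^{P''}.\tag{10}$$

By Lemma 5(ii), with probability at least $1-1/K$, the true model is consistent with every version of the log, for all of $\mathcal F_1,\dots,\mathcal F_K$. Then $\gamma_k$ is at most $7H$ times the conditional expectation of the bonus collected in episode $k$. Lemmas 5(i) and 6(ii) give $\sum_{k\le K_0}\gamma_k\lesssim\sqrt{K_0}$, outside a further event of probability $1/K$. Applying (10) again,
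$$G_{3H}^P(s_{\rm init})\lesssim K_0^{-1/2}=Z^{-10}.\tag{11}$$

Define $\Gamma_0=G_H^P+1/K$ and $\Gamma=G_{2H}^P+1/K$. By (11), for every policy and every $h\le H+1$,
$$\mathbb E^\pi\Gamma(s_h)\lesssim Z^{-10}.\tag{12}$$
Apply Lemma 6(ii) over episodes, once to the number of logged steps and once to the sum of $\min\{1,\Gamma(y_i)\}$. Outside an event of probability $2/K$, the log always satisfies
$$n\lesssim K_0+p_0K\lesssim Z^{-4}K,\qquad\sum_{i\le n}\min\{1,\Gamma(y_i)\}\lesssim K_0+p_0KZ^{-10}\lesssim Z^{-14}K.\tag{13}$$
Here we used $K\ge Z^{34}$.

Let $\mathcal G_k$ be the event that consistency of $P$, (11) and (13) hold up to the start of episode $k$. Then $\Pr(\mathcal G_k)\ge1-4/K$. We now work on $\mathcal G_k$, where $P\in\mathcal P_k$.

**Step 2: the baseline.** For $P',P''\in\mathcal P_k$, Lemmas 4 and 5(iii) give $V^\star_{P'}\le c_k+P''V^\star_{P'}+b$. Unrolling this for $H$ steps in $P''$, along the optimal policy of $P''$, gives
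$$V^\star_{P'}\le V^\star_{P''}+G_H^{P''}+1/K.$$
Taking $(P',P'')=(P,\tilde P)$ shows $V_k^\star\le U$. The rest of (a) is Lemma 5(iii) applied to $U$ and $(U-u)^2$. Combining the display with (10) also gives
$$|V^\star_{P'}-V_k^\star|\lesssim\Gamma_0,\qquad|U-V_k^\star|\lesssim\Gamma_0.\tag{14}$$

Let $\pi\in\mathcal C$ be good for $P'$, and let $f\le2$ be its value in $P'$. By (14), $|f-U|\lesssim\Gamma_0$. With terminal function $f$, the $j$-step value of $\pi$ in $P'$ is $f$ itself. By (9), for $j\le H$, the corresponding value in $P$ is within $2G_H^P$ of $f$.

Let $V_j^\pi$ be the $j$-step value of $\pi$ in $P$ with terminal function $U$. Since $\mathbb E^\pi[\Gamma_0(s_{j+1})\mid s_1=s]\le\Gamma(s)$, replacing $f$ by $U$ yields
$$|V_j^\pi-U|\lesssim\Gamma\qquad(j\le H).\tag{15}$$

**Step 3: survival and variance.** Apply (9) with zero signal and terminal function $\mathbb I_{\mathcal S}$. This gives
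$$\Pr{}^\pi(s_{H+1}\ne g)\le1/K+G_H^P(s_{\rm init})\le Z^{-9}.$$

Write $V=V_k^\star$. The identity $(v'-v)^2=v'^2-v^2+2v(v-v')$ and Lemma 4 give
$$\mathbb E^\pi\sum_h\big(V(s_{h+1})-V(s_h)\big)^2\le1+2\,\mathbb E^\pi\sum_hc_k\le1+2J(\pi).$$
By (15), $J(\pi)-1\lesssim Z^{-10}$. Also $\sigma^2(s,a)\le P_{s,a}(U-U(s))^2+2b(s,a)$. Replacing $U$ by $V$ using (14), and then using (11) and (12), we get $\mathbb E^\pi\sum_h\sigma^2-3\lesssim Z^{-10}$. This proves (b).

**Step 4: linearization.** By (13), every $f\in\mathcal F_k$ has $\mathrm{rad}(f)\lesssim Z^{-2}\sqrt K=Z^4\beta$. If also $|f|\lesssim\Gamma$, then $\mathrm{rad}(f)\lesssim Z^{-7}\sqrt K$, and so $4\,\mathrm{rad}(f)\le\beta$. Lemma 5(iii), applied to the snapshot and to the current log, gives
$$|(P-\tilde P)f|\lesssim Z^4b_k,\qquad\text{and}\qquad|(P-\tilde P)f|\le b_k\ \text{ if }|f|\lesssim\Gamma.\tag{16}$$

For $\pi\in\mathcal C$, identity (9) reads
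$$J(\pi)-\tilde J(\pi)=\tilde{\mathbb E}^\pi\sum_h(P-\tilde P)V^\pi_{H-h}=\langle x^\pi,v\rangle+\tilde{\mathbb E}^\pi\sum_h(P-\tilde P)(V^\pi_{H-h}-U).$$
By (15) and the second part of (16), the last term is at most $\eta(\pi)$ in absolute value. This proves (d).

The first part of (16) gives $|J(\pi)-\tilde J(\pi)|\le\eta(\pi)/p_0$. So $\Pi^1$ contains the minimizer of $J$ over $\mathcal C$, and all its members are within $4\eta_k/p_0$ of that minimum. A policy that is good for $P$ has $J\le V_k^\star(s_{\rm init})+2/K$, and $\mathcal C$ contains one. This proves (c).

For (e), we first check that $\bar e$ is an error signal. By (4), a model update does not increase the $\Lambda$-norm of the existing part of $\hat\mu(y)$. A matrix update multiplies squared norms by at most the ratio of determinants, and the product of these ratios is at most $(dHK)^{2d}$. Each of the at most $KH$ observed transitions adds a vector of $\Lambda$-norm at most $2d\sqrt H$. Hence $\sum_y\|\hat\mu(y)\|_2\le(dHK)^{O(d)}$, as required.

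By (a), $|\bar e|\le2b$. For $j\le H$, the $j$-step values of $\bar e$ in $P$ are thus bounded in absolute value by $2\Gamma$ and by $4H$. By (9) and (16), the difference in (e) is at most $4H\,\tilde{\mathbb E}^\pi\sum_hb_k\le\eta_k$.

**Step 5: the sum of $\eta_k$.** For $j\le H$, the $j$-step values of $b_k$ in $\tilde P$ are at most $2H$ and at most $G_H^{\tilde P}\lesssim\Gamma$. By (9) and (16),
$$\tilde{\mathbb E}^\pi\sum_hb_k\le3H\,\mathbb E^\pi\sum_hb_k\le3H\beta\,\mathbb E^\pi\sum_h\chi.$$
With probability $p_0$, independently of the past, Scout plays and logs the policy attaining $\eta_k$. By Lemma 5(i),
$$p_0\,\mathbb E\sum_{k>K_0}\mathbb I_{\mathcal G_k}\eta_k\le3HZ\beta\cdot12dH\ln(3HK+1)\le Z^2\beta=p_0\sqrt K.\qquad∎$$

### B.4 Fallback and the Proof of Lemma 3

Fallback keeps its own log and works in intervals. At the current state, it chooses a consistent model and a policy in $\Pi_k$ that jointly minimize the $H$-step cost with terminal function $2\mathbb I_{\mathcal S}$. It runs that policy for $H$ steps or until $g$, logs the result, and repeats if needed.

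*Proof of Lemma 3.* As in Chen et al. (2022), the terminal cost controls the number of unsuccessful intervals.

Suppose $P$ is consistent at the start of an interval that begins at $s$, and let $b$ be the current bonus of this log. By Lemma 4, the minimum found is at most $V_k^\star(s)+3/K$. By (9), the true expected cost of the interval, including the terminal cost, is at most
$$V_k^\star(s)+3/K+(H+2)\,\mathbb E\sum_hb.$$
By Lemma 5(ii), intervals where $P$ is inconsistent contribute at most $1$ in total expectation.

Stop the process after at most $m_0$ intervals. Let $m$ be the number of intervals run, and let $m'$ be the number that miss $g$. Then $m\le M+m'$. Let $\mathrm{Reg}\ge-K$ be the cost incurred minus the optimal values at the starting states of the calls.

The terminal costs total $2m'$. At most $m'$ intervals continue an earlier one, and each starts at a state with $V_k^\star\le1$. Summing over intervals and using Lemma 5(i),
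$$\mathbb E[\mathrm{Reg}+m']\le1+\mathbb E[3m/K+\Psi(m)],\qquad\Psi(m)\lesssim\sqrt m\,\ln^2(m+2).$$

Take $\gamma=(\mathbb E M+16)^{-1/2}\le1/4$. If $\Psi(m)>\gamma m$, then $\ln(m+2)\lesssim1$. The AM–GM inequality therefore gives $\Psi(m)-\gamma m\lesssim1/\gamma$ for all $m$. Since $\gamma+3/K\le1/2$,
$$\mathbb E[\mathrm{Reg}]+\tfrac12\mathbb E[m']\lesssim\sqrt{\mathbb E M}+1.$$
This bound does not depend on $m_0$. Letting $m_0\to\infty$ shows that the number of intervals is finite almost surely, and monotone convergence gives the claimed cost bound. ∎

## C Auxiliary Lemmas

**Lemma 6.** Let $\mathbb E_i$ denote expectation given the history before $X_i$, and let $B\ge1$. Each of the following holds with probability at least $1-\delta$, for all $n$ simultaneously.

(i) (Freedman's inequality, in the form given by Chen et al., 2022.) If the $X_i$ are martingale differences with $|X_i|\le B$, then
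$$\Big|\sum_{i\le n}X_i\Big|\le3\sqrt{\sum_{i\le n}\mathbb E_i[X_i^2]\,\ln\frac{4B^2n^3}\delta}+2B\ln\frac{4B^2n^3}\delta.$$

(ii) (Cohen et al., 2020, Lemma D.4; Cohen et al., 2021, Lemma E.2.) If $X_i\in[0,B]$, then
$$\sum_{i\le n}\mathbb E_iX_i\le2\sum_{i\le n}X_i+4B\ln\frac{4n}\delta,\qquad\sum_{i\le n}X_i\le2\sum_{i\le n}\mathbb E_iX_i+8B\ln\frac{4n}\delta.$$

**Lemma 7** (Rosenberg and Mansour, 2021). A policy with expected hitting time at most $\tau$ from every state reaches the goal within $4\tau\ln(2/\delta)$ steps with probability at least $1-\delta$.

**Lemma 8** (Kiefer–Wolfowitz; see Lattimore and Szepesvári, 2020, Theorem 21.1). For every finite $\mathcal X\subset\mathbb R^d$ there is a distribution $\lambda$ on $\mathcal X$, called an optimal design, such that $W=\mathbb E_{x\sim\lambda}[xx^\top]$ has range $\mathrm{span}(\mathcal X)$ and $x^\top W^+x\le d$ for all $x\in\mathcal X$. Here $W^+$ is the pseudoinverse.
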